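\documentclass[a4paper, runningheads, 11pt]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Precision Needed to Prove Stability in Machine Learning: a Gap Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Gap Theorem for Stability}
\institute{}
\maketitle

\begin{abstract}
A point is stable for a classifier if the label is constant on some ball around it. This work bounds the radius of that ball from below for networks built from arithmetic, maxima, square roots, exponentials and logarithms. The bound depends only on the number $s$ of gates and on the arithmetic of one forward pass. It makes stability equivalent to a finite test at finite precision. For a class that contains single attention layers, and networks of any depth with their rounding errors frozen, the radius is at least $2^{-2^{\mathrm{poly}(s)}}$. This is optimal up to the polynomial, and deciding stability in this class is complete for the universal theory of the reals. The proofs rest on a separation theorem for Pfaffian sets and do not use Schanuel's conjecture.
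\end{abstract}

\section{Introduction}

Pedroza \cite{Ped} defines the stable points of a classifier and characterizes them by convergent sequences. That paper suggests tying the radius of stability to machine precision, and leaves open the construction of finite, discrete algorithms that prove stability. The obstacle is that the definition only asks for \emph{some} radius. A label change found at a tiny distance does not refute it, and finitely many unchanged labels do not confirm it.

For piecewise polynomial models, real algebraic geometry supplies the missing scale \cite{BPR}. Models with sigmoids or softmax involve the exponential, for which separation bounds are a central difficulty. Macintyre and Wilkie \cite{MW} showed that one such bound is equivalent to the decidability of the real exponential field, which they proved under Schanuel's conjecture. Isac et al.\ \cite{Isac} showed that verification of networks with a standard set of smooth and piecewise smooth activations is equivalent to the same decision problem. Numerical decision procedures allow a perturbation of the question \cite{Gao}. Volume bounds for neighborhoods of decision boundaries \cite{LL} concern random points, not a given one.

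This work proves a separation bound for stability. It gives an explicit radius $\delta$ such that the label is constant within distance $\delta$ of a stable point, while around an unstable point it changes on every smaller sphere, with an explicit margin (Theorem \ref{thm:gap}). A finite test follows (Corollary \ref{cor:test}). For the instances called anchored below, $\delta$ is doubly exponentially small and stability is $\forall\R$-complete, hence decidable in polynomial space (Theorems \ref{thm:upper} and \ref{thm:lower}). Behind these results is a statement of independent interest. The distance from a rational point to a set defined by equations and inequalities in $x_i$ and $e^{x_i}$ is either zero or at least $2^{-2^{\mathrm{poly}(s)}}$, where $s$ is the length of the data (Corollary \ref{cor:exp}).

The closest earlier work is Gabrielov's. His multiplicity estimate and \L ojasiewicz inequality \cite{Gab95}, and his description of closures \cite{Gab98}, show that a Taylor expansion of bounded order determines whether a point lies in the closure of a Pfaffian set. These are statements about germs and give no radius. Van der Hoeven \cite{vdH} gives elimination algorithms for such germs. Binyamini \cite{Bin} obtains quantitative bounds over number fields, which depend on the distance to the locus where intersections have excess dimension. Here the point under study may lie on that locus. To the best of our knowledge, the radius bound and the complexity classification are new.

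\section{Defining Networks and Precision}

\begin{definition}
A network on $\R^d$ is a list of $s\ge2$ gates. The first $d$ are the input coordinates. Each other gate is a real constant or one of
\[
u+v,\quad uv,\quad \max(u,v),\quad 1/u,\quad \sqrt u,\quad \exp u,\quad \log u,
\]
where $u,v$ are earlier gates. Some gates $o_1,o_2,\dots$ are outputs, and the label $M(x)$ is the least index of a largest output.

An instance is a network with a point $x_0$ at which the arguments of reciprocals are nonzero and those of square roots and logarithms are positive. Its forward pass is the vector $c\in\R^s$ of gate values at $x_0$.
\end{definition}

\begin{note}
These gates express ReLU, sigmoid, $\tanh$, softplus, SiLU, softmax attention and layer normalization. Each gate $\sqrt u$ or $\log u$ is assumed to be preceded by a gate $1/u$, which at most doubles $s$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is the open ball.
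\end{note}

\begin{definition}
Let $y=M(x_0)$. The point $x_0$ is stable if $M=y$ on some ball around it. The violation at $x$ is $V(x)=\max_j(o_j(x)-o_y(x))\ge0$.
\end{definition}

This is the stability of \cite{Ped}, since $\R^d$ has no isolated points. It is automatic when one output is strictly largest. The difficulty lies in ties.

\begin{example}
With outputs $0$ and $-(x_2-\tanh x_1)^2$, the origin is stable. The outputs tie along a transcendental curve. Adding $x_1^{n}$ to the second output destroys stability, however large $n$ is. So a Taylor polynomial with a bound on its remainder certifies no radius.
\end{example}

\begin{definition}
A rational polynomial has size at most $N$ if it is $P/q$, where $P$ has degree at most $N$ and integer coefficients whose moduli sum to at most $2^N$, and $q\le2^N$ is a positive integer. The precision of a real vector $c$ is
\[
\Lambda_c(N)=\max\big\{\,\big|\log_2|Q(c)|\big|\ :\ Q\text{ has size at most }N,\ Q(c)\ne0\,\big\}.
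\]
\end{definition}

The maximum is over a finite set. Clearly $\Lambda_c(N)\ge N$, and taking powers gives $k\Lambda_c(N)\le\Lambda_c(kN)$ for positive integers $k$.

\begin{definition}
An instance is anchored if the following numbers are fractions with numerator and denominator at most $2^s$ in modulus: the constants, the coordinates of $x_0$, the arguments of the exponential gates at $x_0$, and the values of the logarithm gates at $x_0$.
\end{definition}

Any polynomial bit length is allowed after padding with dummy gates. The forward pass itself may be transcendental.

\begin{example}\label{ex:layer}
Suppose that the weights and $x_0$ are rational, there are no logarithms, and exponentials are applied only to affine or quadratic functions of the input. Then the instance is anchored. This covers a $\tanh$ layer, a SiLU layer or a softmax attention layer, followed by any number of ReLU and normalization layers.
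\end{example}

\begin{example}\label{ex:frozen}
Run a network of any depth at $x_0$ in floating point, without overflow, underflow or invalid operations. Write $\hat u,\hat v$ for the computed argument and value of a gate. Replace $\exp u$, $\log u$, $\sqrt u$ and $1/u$ by
\[
\hat v\exp(u-\hat u),\qquad \hat v+\log(u/\hat u),\qquad \hat v\sqrt{u/\hat u},\qquad \hat v\hat u/u,
\]
and add to each sum and product its rounding error at $x_0$. As in backward error analysis, each gate has been changed by one fixed rounding error. The resulting exact network reproduces every computed activation and tie at $x_0$, and it is anchored.
\end{example}

\section{Pfaffian Sets and Implications for Stability}

The gap is proved first for complex curves, then for real sets, and finally for networks.

\subsection{Pfaffian Chains}

\begin{definition}
A Pfaffian chain \cite{Kho} of size $s$ is a list $\varphi=(\varphi_1,\dots,\varphi_m)$ of real analytic functions near $0\in\R^d$, with $d,m\le s$, such that
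\[
\partial_i\varphi_j=P_{ij}(x,\varphi_1,\dots,\varphi_j)
\]
for polynomials $P_{ij}$ of size at most $2^s$. Put $c=\varphi(0)$.
\end{definition}

\begin{note}\label{note:conv}
A quantity is \emph{moderate} if it is at most $2^{s^{O(1)}}$. A function $P(x,\varphi(x))$ or a number $P(c)$ is \emph{admissible} if $P$ has moderate size. A number $a\neq0$ is \emph{controlled} if $|\log_2|a||\le\Lambda_c(N)$ for a moderate $N$. The exponents hidden in a conclusion depend only on those hidden in the hypotheses. Three facts are used throughout.
\begin{itemize}
\item[i)] Admissibility is preserved by sums, products and determinants with moderately many entries, by derivatives of moderate order, and by unimodular integer changes of coordinates with moderate entries. In particular, Taylor coefficients at $0$ of moderate order are admissible.
\item[ii)] Products, quotients and moderate powers of controlled numbers are controlled. By Cauchy's root bound, so is every nonzero root of a nonzero polynomial with admissible coefficients.
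\item[iii)] The chain is holomorphic on a polydisc $\Omega=\Delta^d(2R)$, with $R\le1/(10d)$ controlled, and admissible functions have controlled upper bounds there. Here $\Delta^k(\rho)=\{z\in\C^k:\max_i|z_i|<\rho\}$.
\end{itemize}
To see iii), let $K\ge1$ be a controlled bound for the $P_{ij}$ on the unit polydisc around $(0,c)$. For $v\in\Delta^d(1)$, the differential equation for $\varphi(tv)$ has a solution within distance $1$ of $c$ in each coordinate for $|t|<1/(dK)$. So the homogeneous Taylor part of degree $n\ge1$ is at most $(dK)^n$ on $\Delta^d(1)$. These parts sum to at most $1$ on $\Delta^d(1/(2dK))$.
\end{note}

\begin{note}
Two published results are needed in this section.

\textbf{(G)} \cite[Theorem 2.1]{Gab95}; see also \cite[Section 4]{GV}. Let the $P_{ij}$ have degree at most $\alpha$. Let $g_1,\dots,g_d$ be polynomials in $(x,\varphi)$ of degree at most $\beta$, with arbitrary complex coefficients, where $\alpha,\beta\ge1$. For $p\in\Omega$, the number of isolated complex solutions of $g_1=\eps$, $g_2=\dots=g_d=0$ that tend to $p$ as $\eps\to0$ is at most
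\[
2^{m(m-1)/2}\beta^d(d\alpha+d\beta)^m .
\]
The point $p$ need not be an isolated solution at $\eps=0$. For moderate degrees this bound is moderate.

\textbf{(QE)} \cite[Theorem 14.16]{BPR}. Consider an existential formula over the real field, with $k$ quantified and $l\ge1$ free variables, in integer polynomials of degree at most $n\ge2$ and coefficient length at most $\tau$. It is equivalent to a Boolean combination of sign conditions on integer polynomials of degree $n^{O(k)}$ and coefficient length $\tau n^{O(kl)}$.
\end{note}

\subsection{Complex Curves Near the Origin}

The first lemma shows that leading coefficients along an arc obey algebraic bounds, even when the arc is transcendental.

\begin{lemma}\label{lem:lead}
Let $D$ be a moderate positive integer, and let $\Phi=(\Phi_1,\dots,\Phi_d)$ and $h$ be admissible. Let $z(t)\in\C[[t^{1/\nu}]]^d$, with $\nu\le D$, satisfy $z(0)=0$ and $\Phi(z(t))=(0,\dots,0,t)$. If $\det\Phi'(z(t))$ and $h(z(t))$ have order at most $D$ in $t$, then the leading coefficient of $h(z(t))$ is controlled.
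\end{lemma}

Let $\tilde\Phi,\tilde h$ be the Taylor polynomials of degree $n=4D^2$. Since $z(t)$ has order at least $1/D$, the vector $\tilde\Phi(z(t))-(0,\dots,0,t)$ has order greater than $4D$, and $\det\tilde\Phi'(z(t))$ has order at most $D$. Hensel's lemma in $\C[[t^{1/\nu}]]$ gives $\tilde z$ with $\tilde\Phi(\tilde z)=(0,\dots,0,t)$ and with $\tilde z-z$ of order greater than $3D$. Thus $\det\tilde\Phi'(\tilde z)\ne0$, and $\tilde h(\tilde z)$ has the same leading term $at^\mu$ as $h(z)$.

The classical dimension count gives a nonzero polynomial $P$ with $P(\tilde\Phi,\tilde h)=0$, of degree less than $L=((d+1)n)^d+1$ in each variable. Indeed, this identity imposes at most $((d+1)nL)^d$ linear conditions on $L^{d+1}$ coefficients. The linear system has moderate dimensions and admissible entries. By Cramer's rule, the coefficients of $P$ can be taken to be signed minors or zero, so they are admissible.

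Write $P=\sum_\beta u^\beta P_\beta(t,T)$, where $u$ denotes the first $d-1$ variables. Choose $\beta$ of least total degree with $P_\beta\ne0$. Over the field $\C((t^{1/\nu}))$, the formal inverse function theorem gives a power series $\zeta(u)$ with $\zeta(0)=\tilde z$ and $\tilde\Phi(\zeta(u))=(u,t)$. Taking the coefficient of $u^\beta$ in $P(u,t,\tilde h(\zeta(u)))=0$ yields
\[
P_\beta(t,\tilde h(\tilde z))=0 .
\]
Write $P_\beta=\sum p_{ij}t^iT^j$. The terms of lowest order give $\sum p_{ij}a^j=0$, summed over the nonzero $p_{ij}$ for which $i+\mu j$ is least. Each $j$ occurs at most once in this sum. So $a$ is a nonzero root of a nonzero polynomial with admissible coefficients. QED.\\

The next lemma is the main step. Equations are imposed one at a time and degenerate components are discarded, as in the St\"uckrad--Vogel algorithm \cite{Vog}. Each remaining set is made proper over a polydisc, as with the Weierstrass polydiscs of \cite{BN}. The point is to keep the origin as the only point of the central fiber. The local bound (G) and Lemma \ref{lem:lead} then govern the whole polydisc.

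\begin{lemma}\label{lem:curve}
Let $F_1,\dots,F_d$ be admissible, with Jacobian determinant $J$. Let $Z_1$ be the closure in $\Omega$ of $\{F_2=\dots=F_d=0,\ J\ne0\}$. There is a controlled $\delta>0$ such that $F_1$ has no zero $p\in Z_1$ with $0<|p|<\delta$.
\end{lemma}

For $1\le k\le d$, let $Z_k$ be the closure in $\Omega$ of $\{F_{k+1}=\dots=F_d=0,\ J\ne0\}$. It is empty or analytic of pure dimension $k$, and $Z_1\subset\dots\subset Z_d$. Let $\pi_k$ be the projection on the first $k$ coordinates. By descending induction we construct coordinates, a radius $\rho_k\le1$ and an open set $W_k$ with $\Delta^d(\rho_k)\subset W_k\subset\Omega$, such that
\begin{equation}\label{eq:ind}
\pi_k:Z_k\cap W_k\to\Delta^k(\rho_k)\ \text{ is proper, with fiber over $0$ contained in }\{0\}.
\end{equation}
Start with $W_d=\Omega$ and $\rho_d=2R$. If some $Z_k\cap W_k$ is empty, then so is $Z_1\cap W_k$, and the construction stops. Otherwise proceed in three steps.

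\emph{A norm on the base.} The map \eqref{eq:ind} is a finite branched covering \cite[Chapter 1]{Chi}, say with $\ell$ sheets. Put
\[
J_k=\det\frac{\partial(F_{k+1},\dots,F_d)}{\partial(z_{k+1},\dots,z_d)},\qquad h=F_kJJ_k,
\]
with $J_d=1$. On the dense subset of $Z_k$ where $J\ne0$, the set $Z_k$ is smooth and $F_k$ is a local coordinate. On that subset, $J_k\ne0$ exactly where $\pi_k$ is unramified. So $h$ vanishes identically on no component of $Z_k\cap W_k$. Let $G(w)$ be the product of the values of $h$ on the fiber over $w$, with multiplicities. Then $G$ is holomorphic and not identically zero. It vanishes at $w$ exactly when $h$ vanishes somewhere on that fiber.

\emph{Its leading term.} Let $\mu$ be the order of $G$ at $0$. Choose $v=(v_1,\dots,v_{k-1},1)$ at which the leading form of $G$ is nonzero. For small $t\ne0$ we have $G(tv)\ne0$. The fiber over $tv$ therefore consists of $\ell$ distinct points with $JJ_k\ne0$, and by \eqref{eq:ind} they tend to $0$. They are Puiseux series $z^{(1)}(t),\dots,z^{(\ell)}(t)$, of ramification at most $\ell$, satisfying
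\begin{equation}\label{eq:line}
F_{k+1}=\dots=F_d=0,\qquad z_i=v_iz_k\quad(i<k).
\end{equation}
Near each of these points, \eqref{eq:line} defines a smooth curve. Adding the equation $z_k=\eps$ gives $\ell$ isolated solutions that tend to $0$. Adding $h=\eps$ instead gives $\mu$ such solutions, because $\mu$ is the sum of the orders of $h$ on the branches in their primitive parameters. By (G), $\ell,\mu\le D$ for a moderate integer $D\geq2$. Linear changes of coordinates do not affect the degree bounds, so one $D$ serves for all steps.

Since $\mu\le D$, the $v_i$ can be chosen in $\{0,\dots,D\}$. Replace $z_i$ by $z_i-v_iz_k$ for $i<k$. This leaves $J$ and $J_k$ unchanged, and $G$ is now defined on $\Delta^k(\rho)$, where $\rho=\rho_k/(D+1)$. At most $d$ such shears are composed, so the total change of coordinates always has moderate entries.

Apply Lemma \ref{lem:lead} to $h$, to each $z^{(j)}$, and to
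\[
\Phi=(z_1,\dots,z_{k-1},F_{k+1},\dots,F_d,z_k).
\]
Its hypotheses hold because $\det\Phi'=\pm J_k$ divides $h$, and $h(z^{(j)}(t))$ has order at most $\mu$. Multiplying the $\ell\le D$ leading coefficients gives a controlled $H\ge2$, the same for all steps, such that
\[
|G|\le H,\qquad G(0,t)=at^\mu+O(t^{\mu+1}),\qquad |a|\ge1/H .
\]

\emph{The next polydisc.} Put $r=\rho^{D+1}/(4H^2)$ and $\rho_{k-1}=r^D\rho/(8H^2)$. Cauchy's estimates give $|G(0,t)|\ge|t|^\mu/(2H)$ for $|t|\le r$. For such $t$ and $w'\in\Delta^{k-1}(\rho_{k-1})$, the Schwarz lemma gives
\[
|G(w',t)-G(0,t)|\le2H\rho_{k-1}/\rho=r^D/(4H).
\]
Hence $G(w',t)\ne0$ when $|t|=r$. Define
\[
W_{k-1}=W_k\cap\{|z_k|<r,\ |z_i|<\rho_{k-1}\text{ for }i<k\},\qquad Y=Z_k\cap W_{k-1}\cap\{h=0\}.
\]
Then $W_{k-1}\supset\Delta^d(\rho_{k-1})$. The set $Y$ is proper over $\Delta^{k-1}(\rho_{k-1})$, by \eqref{eq:ind} and the absence of zeros on $|t|=r$. Its fiber over $0$ is contained in $\{0\}$, since $G(0,t)\ne0$ for $0<|t|\le r$. If $k>1$, then $Z_{k-1}\cap W_{k-1}$ is closed in $Y$, which proves \eqref{eq:ind} for $k-1$. If $k=1$, we obtain $Z_1\cap W_0\cap\{F_1=0\}\subset\{0\}$.

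Finally, $\log(H/\rho_{k-1})\le D^{O(1)}\log(H/\rho_k)$. Since $D^{O(d)}$ is moderate, all the radii are controlled. Returning to the original coordinates costs a moderate factor. QED.

\subsection{Real Sets}

Real sets are reached through their polar curves. A generic perturbation makes these curves reduced, and it can be chosen without losing precision.

\begin{lemma}\label{lem:polar}
Let $f,g$ be real polynomials of moderate degree in $(x,\varphi)$. There is a moderate $D$, depending only on $s$ and the degrees, such that for almost every $a\in[0,1]^d$ there is a null set $E_a\ni0$ in $\R$ with the following property. Suppose that $x_n\to p$ in $B(0,R)$, that $f(p)=0$, $f(x_n)\notin E_a$ and $g(x_n)>0$, and that each $x_n$ locally minimizes $ge^{\langle a,x\rangle}$ on its level set of $f$. Then:
\begin{itemize}
\item[i)] Along a subsequence, $|f(x_n)|$ and $g(x_n)$ are at least $\kappa|x_n-p|^D$ for some $\kappa>0$.
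\item[ii)] If $f,g$ are admissible, one can choose $a$ and a controlled $\delta_1>0$ so that every such $p$ satisfies $p=0$ or $|p|\ge\delta_1$.
\end{itemize}
\end{lemma}

Almost every $\eps$ is a regular value of $f$. For each regular value and almost every $a$, the function $\log g+\langle a,x\rangle$ is Morse on $\{f=\eps,\ g>0\}$. Both statements follow from Sard's theorem. By Fubini's theorem, for almost every $a$ they hold for all $\eps$ outside a null set $E_a$.

Pass to a subsequence on which one partial derivative of $f$ is nonzero, say $\partial_1f$. Put
\[
F_1=f,\qquad F_i=(\partial_ig+a_ig)\,\partial_1f-(\partial_1g+a_1g)\,\partial_if\quad(i\ge2).
\]
The $F_i/g$, $i\geq2$, are the derivatives of $\log g+\langle a,x\rangle$ along a frame of the level set. So they vanish at $x_n$, and the Morse condition gives $J(x_n)\ne0$. Thus $x_n$ and $p$ lie on the curve $Z_1$ of Lemma \ref{lem:curve}.

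One branch of $Z_1$ at $p$ contains infinitely many $x_n$. None of $f,g,J$ vanishes identically on it. If $f$ has order $\mu>0$ in a primitive parameter, then $f=\eps$, $F_2=\dots=F_d=0$ has at least $\mu$ isolated solutions tending to $p$. So $\mu\le D$ by (G). The same holds for $g$, which proves i).

For ii), append $a_1,\dots,a_d$ to the chain as constant functions. Lemma \ref{lem:curve} gives $p=0$ or $|p|\ge2^{-\Lambda_{(c,a)}(N)}$, with a moderate $N$ independent of $a$. It remains to bound $\Lambda_{(c,a)}(N)$ on a set of positive measure.

Let $Q$ have size at most $N$, with $Q(c,\cdot)\not\equiv0$, and let $0<\theta<1$. The nonzero coefficients of $Q(c,\cdot)$ are at least $2^{-\Lambda_c(N)}$ in modulus. Factor in one variable, exclude the points within $\theta$ of a root, and repeat with the leading coefficient. This gives
\[
|Q(c,a)|\ge2^{-\Lambda_c(N)}\theta^{dN}
\]
outside a subset of $[0,1]^d$ of measure at most $2dN\theta$. The logarithm of the number of polynomials $Q$ is moderate. So for some $\theta$ with $\log(1/\theta)$ moderate, all these inequalities hold on a set of measure at least $1/2$. The values $|Q(c,a)|$ also have a controlled upper bound. On that set $\Lambda_{(c,a)}(N)\le\Lambda_c(N')$ for a moderate $N'$. QED.

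\begin{theorem}\label{thm:sep}
Let $f_1,\dots,f_k$ be admissible, with $k$ moderate, and let $U=\{x\in B(0,R):f_1,\dots,f_k>0\}$. There are a controlled $\delta>0$ and a moderate $N$ such that:
\begin{itemize}
\item[i)] If $0\notin\overline U$, then $U\cap B(0,\delta)=\emptyset$.
\item[ii)] If $0\in\overline U$, then for every $0<r<\delta$ there is $x$ with $|x|=r$ and $f_i(x)\ge r^N$ for all $i$.
\end{itemize}
\end{theorem}

Take $f=\prod f_i$, $g=|x|^2$, and $a,\delta_1$ from Lemma \ref{lem:polar} ii). On $B(0,R)$, the function $q=|x|^2e^{\langle a,x\rangle}$ lies between $|x|^2/2$ and $2|x|^2$, and its only critical point is $0$.

Suppose that $0\notin U$ and that $U$ contains a point $x^*$ with $|x^*|<R/4$. For $0<\eps<f(x^*)$, the set $\{x\in U:f\ge\eps,\ q\le q(x^*)\}$ is nonempty and compact. So $q$ attains its minimum over $U\cap\{f\ge\eps\}$. A minimizer is not a critical point of $q$, so it lies on $f=\eps$. Choose $\eps_n\to0$ outside $E_a$ such that minimizers $x_n$ converge to a point $p$. Then Lemma \ref{lem:polar} applies, and
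\[
p\in\overline U,\qquad q(p)=\inf_Uq,\qquad |p|\le2|x^*|.
\]

In case i), $p\ne0$, so $|x^*|\ge\delta_1/2$. Hence $\delta=\min(\delta_1/2,R/4)$ works.

In case ii), $p=0$. The $f_i$ are bounded, so Lemma \ref{lem:polar} i) gives nonzero points arbitrarily close to $0$ at which all $f_i\ge3|x|^{2D}$. If $0\in U$, such points exist trivially. Let $\tilde f_i$ be the Taylor polynomial of degree $2D$. By Cauchy's estimates, $|f_i-\tilde f_i|\le|x|^{2D}$ on a ball of controlled radius. Therefore the set
\[
I=\{r>0:\ \exists x,\ |x|^2=r^2,\ \tilde f_i(x)\ge2r^{2D}\text{ for all }i\}
\]
accumulates at $0$. Apply (QE) with $r$ and the entries of $c$ as free variables. It describes $I$ by the signs of polynomials in $r$ with admissible coefficients. Their nonzero roots are controlled, so $I\supset(0,\delta)$ for a controlled $\delta$. After reducing $\delta$ to the radius of the Taylor estimate, ii) holds with $N=2D$. QED.\\

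The bound on the exponent in ii) is Gabrielov's \L ojasiewicz inequality \cite{Gab95}. The new content is the radius, above all in i). Part i) extends to sets with equations.

\begin{corollary}\label{cor:sep}
Let $X\subset B(0,R)$ be a Boolean combination of sign conditions on moderately many admissible functions. If $0\notin\overline X$, then $X\cap B(0,\delta)=\emptyset$ for a controlled $\delta>0$.
\end{corollary}

It suffices to treat $X=\{g=0,\ f_1,\dots,f_k>0\}$, where $g$ is a sum of squares. Choose any $0<r<R$ with $X\cap B(0,r)=\emptyset$. Put $U_r=\{|x|<r,\ f_1,\dots,f_k>0\}$ and $f=(r^2-|x|^2)\prod f_i$. Then $g>0$ on $U_r$. Take $D$ and $a$ from Lemma \ref{lem:polar}. Note that $D$ does not depend on $r$.

We claim that $g\ge f^{D+1}$ at all points of $U_r$ where $f$ is small enough. Otherwise $g<f^{D+1}$ at points of $U_r$ with $f=\eps_n\to0$. This condition is open and $f$ is nonconstant, so we may arrange $\eps_n\notin E_a$. Minimize $ge^{\langle a,x\rangle}$ on the compact set $U_r\cap\{f=\eps_n\}$. The minimizers satisfy $g(x_n)\le4\eps_n^{D+1}$, and we may assume $x_n\to p$. Since $\eps_n=O(|x_n-p|)$, this contradicts Lemma \ref{lem:polar} i).

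On the rest of $U_r$, the function $g$ is bounded away from $0$ by compactness. Also $|x|^2\le r^2-|x|^2$ near $0$. Hence $0$ is not in the closure of
\[
U=\big\{f_1,\dots,f_k>0,\ \big(|x|^2\textstyle\prod f_i\big)^{D+1}-g>0\big\}.
\]
This set contains $X$, and Theorem \ref{thm:sep} i) applies to it. QED.

\subsection{The Gap for Networks}

\begin{theorem}\label{thm:gap}
There is an absolute integer $C\geq2$ with the following property. Take an instance with $s$ gates and forward pass $c$. Let $N=2^{s^C}$, let $b\ge\Lambda_c(N)$ be an integer, and let $\delta=2^{-b}$. Then the network is defined on $B(x_0,\delta)$, and:
\begin{itemize}
\item[i)] If $x_0$ is stable, then $M$ is constant on $B(x_0,\delta)$.
\item[ii)] If $x_0$ is not stable, then for every $0<r<\delta$ there is $x$ with $|x-x_0|=r$ and $V(x)\ge r^N$.
\item[iii)] On $B(x_0,\delta)$, the function $V$ is $2^b$-Lipschitz, all gates are at most $2^b$ in modulus, and those that are nonzero at $x_0$ are at least $2^{-b}$ in modulus.
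\end{itemize}
\end{theorem}

A \emph{selection} $\sigma$ replaces each maximum gate by an argument that attains the maximum at $x_0$. Every selection has the same forward pass $c$. By the chain rule, its gates form a Pfaffian chain of size $O(s)$ in the variable $x-x_0$. The auxiliary reciprocals supply $\partial_i\log u=u^{-1}\partial_iu$ and $\partial_i\sqrt u=\frac12\sqrt u\,u^{-1}\partial_iu$.

By Note \ref{note:conv}, the gates of all selections have a common controlled Lipschitz bound on a ball of controlled radius. The nonzero entries of $c$, and their nonzero differences, are controlled. So the corresponding functions stay within a factor $2$ of their values at $x_0$ on a smaller ball $B$ of controlled radius. By induction on the gates, the network is defined and continuous on $B$, and it agrees at each point with some selection. This proves iii). For $j<y$ we have $o_j<o_y$ at $x_0$, hence on $B$. So on $B$ the conditions $M\ne y$ and $V>0$ coincide.

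For a selection $\sigma$ and a maximum gate, consider the chosen argument minus the other one, both computed in $\sigma$. Let $U_{\sigma,j}\subset B$ be the set where $o_j^\sigma-o_y^\sigma>0$ and where each such difference is positive, unless it vanishes identically. On $U_{\sigma,j}$ the network agrees with $\sigma$, so $V\ge o_j^\sigma-o_y^\sigma>0$. Conversely, these finitely many sets cover the open set $\{V>0\}\cap B$, apart from the zero sets of finitely many nonzero analytic functions. Their union is therefore dense in it.

If $x_0$ is stable, it lies in no $\overline{U_{\sigma,j}}$, and Theorem \ref{thm:sep} i) gives i). Otherwise it lies in one of them, and Theorem \ref{thm:sep} ii) gives ii). All bounds depend only on $s$ and $\Lambda_c$, so one $C$ serves for all selections. QED.

\section{Algorithms to Prove Stability}

By Theorem \ref{thm:gap}, one differently labeled point within distance $\delta$ forces a whole sequence of such points converging to $x_0$. This turns the sequential view of \cite{Ped} into a finite procedure.

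\subsection{A Finite Test}

\begin{corollary}\label{cor:test}
With the notation of Theorem \ref{thm:gap}, put $\eta=2^{-3Nb}$. Evaluate $V$ with error at most $\eta$ on the finite grid $(x_0+\eta\mathbb Z^d)\cap B(x_0,\delta)$. Then $x_0$ is stable if and only if every computed value is at most $\eta$.
\end{corollary}

[$\Rightarrow$] By Theorem \ref{thm:gap} i), $V=0$ on the ball.

[$\Leftarrow$] If $x_0$ is not stable, there is $x$ at distance $\delta/2$ with $V(x)\ge2^{-2Nb}$. A grid point lies within $\sqrt d\,\eta$ of $x$. There $V\ge2^{-2Nb}-2^b\sqrt d\,\eta>2\eta$, so the computed value exceeds $\eta$. QED.\\

The label $y$ can be found at the same accuracy, because unequal outputs at $x_0$ differ by at least $2^{-b}$. The next consequence, which could also be derived from \cite{Gab98}, holds without anchoring.

\begin{corollary}\label{cor:turing}
For instances with rational constants and rational $x_0$, deciding stability is Turing equivalent to computing the label $M(x_0)$.
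\end{corollary}

The label of a network with outputs $0$ and $Q(c)^2$ tells whether $Q(c)=0$. Nonzero values can be bounded numerically. So a label oracle yields an integer $b\ge\Lambda_c(N)$, and Corollary \ref{cor:test} applies. Conversely, $o_i(x_0)=o_j(x_0)$ if and only if $t=0$ is stable for the outputs $0$ and $(o_i(x_0)-o_j(x_0))t$. Unequal outputs can be ordered numerically. QED.

\subsection{Anchored Instances}

Nesterenko and Waldschmidt \cite{NW} proved the following measure of transcendence. If $P\ne0$ is an integer polynomial of degree at most $n\ge1$, whose coefficients have moduli summing to at most $L\ge3$, then
\begin{equation}\label{eq:nw}
|P(e)|\ge\exp\big(-C_0n^2(n+\log L)\big),
\end{equation}
where $C_0$ is absolute.

\begin{lemma}\label{lem:anch}
There is an absolute integer $C'$ such that every anchored instance satisfies $\Lambda_c(N)\le N^{s^{C'}}$ for all $N\ge2$.
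\end{lemma}

Describe the forward pass by a formula with one variable per gate and a parameter $T$. An exponential gate with argument $p/q$, $q>0$, is described by $v>0$ and $v^q=T^p$, with negative powers cleared. A logarithm gate is set equal to its rational value. The other gates are semialgebraic. At $T=e$, the only solution is $c$.

Let $Q$ have size at most $N$, with $Q(c)\neq0$. Add a variable $w$ equal to $Q$ of the gate variables, and eliminate the gate variables by (QE). The resulting polynomials in $(T,w)$ have degree and coefficient length at most $N^{s^{O(1)}}$. At $T=e$ their signs define the single point $Q(c)$. So one of them vanishes there without vanishing identically in $w$. Now apply \eqref{eq:nw} to its coefficients, and then Cauchy's root bound. QED.

\begin{corollary}\label{cor:exp}
Let $X\subset\R^d$, $d\le s$, be defined by sign conditions on at most $s$ polynomials of size at most $2^s$ in $x_1,\dots,x_d,e^{x_1},\dots,e^{x_d}$. Let $x_0$ be rational, with numerators and denominators at most $2^s$ in modulus. Then the distance from $x_0$ to $X$ is zero or at least $2^{-2^{s^{O(1)}}}$.
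\end{corollary}

Apply Corollary \ref{cor:sep} to the chain $x_{0,i}+z_i$, $\exp(x_{0,i}+z_i)$, and use Lemma \ref{lem:anch}. QED.\\

The class $\exists\R$ consists of the problems reducible in polynomial time to the truth of existential sentences over the ordered real field. Their complements form $\forall\R$. Both classes lie in PSPACE \cite{Can}.

\begin{theorem}\label{thm:upper}
A stable point of an anchored instance has constant label on a ball of radius $2^{-2^{s^{O(1)}}}$. Moreover, an anchored instance can be transformed in polynomial time into an existential sentence over the ordered real field that is true exactly when $x_0$ is not stable. Thus stability is in $\forall\R$ for anchored instances, including those of Examples \ref{ex:layer} and \ref{ex:frozen}.
\end{theorem}

Take $b=N^{s^{C'}}$ in Theorem \ref{thm:gap}. This gives the radius. Let $n$ be the least power of two with $n\ge3sb+3Nb$. Then $\log n$ is polynomial in $s$, and the powers of two used below can be defined by polynomially many squarings and multiplications.

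The logarithm is replaced by the arithmetic--geometric mean, following Brent \cite{Bre}. A related use of fast iterations in complexity theory appears in \cite{All}. Put $A(k)=1/\mathrm{AGM}(1,k)$. Classically, $\frac\pi2A(k)=\log(4/k)+O(k)$ as $k\to0$. With $k=2^{-8n}$ and $\lambda=2^{-2n}$, it follows that
\[
\lambda\,\frac{A(k/v)-A(k)}{A(k/(1+\lambda))-A(k)}=\log v+O(n2^{-2n})\qquad(2^{-b}\le v\le2^b).
\]
Each of these values of $A$ is obtained to error $2^{-8n}$ by $O(\log n)$ steps of $(u,v)\mapsto((u+v)/2,\sqrt{uv})$ \cite{Bre}. Since $n$ is large when $C$ is, this gives a function $L$ with $|L(v)-\log v|\le2^{-n}$ on that range. Its graph has an existential description of polynomial length.

Introduce one variable per gate, and impose the exact relation at each semialgebraic gate. At a gate $v=\exp u$ or $u=\log v$, impose
\[
2^{-b}\le v\le2^b,\qquad |L(v)-u|\le2^{-n}.
\]
For an input in $B(x_0,\delta)$, the true gate values satisfy these constraints by Theorem \ref{thm:gap} iii). Conversely, take any solution. If the earlier gates have error at most $\theta\in[2^{-n},2^{-b-2}]$, the same bounds and the mean value theorem give error at most $2^{3b}\theta$ at the next gate. So all errors are at most $2^{3sb-n}\le2^{-3Nb}$.

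The sentence uses two copies of these constraints, one at $x_0$ and one at a variable point $x$ with $|x-x_0|\le\delta/2$. It asserts that, for some index $y$:
\begin{itemize}
\item[i)] in the first copy, $y$ is the least index with $o_y\ge o_j-2^{-2b}$ for all $j$;
\item[ii)] in the second copy, $o_j-o_y\ge2^{-2Nb}$ for some $j$.
\end{itemize}
Condition i) holds exactly for $y=M(x_0)$. If $x_0$ is not stable, Theorem \ref{thm:gap} ii) supplies a solution. If $x_0$ is stable, every difference in ii) is at most $2\cdot2^{-3Nb}$, so there is none. QED.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider binary classifiers with rational weights and one hidden $\tanh$ layer, at $x_0=0$. These instances are anchored.
\begin{itemize}
\item[i)] Deciding their stability is $\forall\R$-hard, hence $\forall\R$-complete.
\item[ii)] For all large $k$, one of them has description length polynomial in $k$, is stable at $0$, and changes label within distance $2^{-2^k}$.
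\end{itemize}
\end{theorem}

The number $\gamma=\tanh^{(4)}(1)$ lies in $(0,1)$, and
\[
\sum_{j=0}^4(-1)^j\binom4j\tanh(1+ju)=\gamma u^4+O(u^5).
\]
By polarization, each quartic monomial is a fixed rational combination of fourth powers of linear forms with small integer coefficients. So from a rational quartic form $p$ one builds, in polynomial time, a network with outputs $0$ and $f=\gamma p+O(|z|^5)$. The origin is stable if $p$ is negative definite. It is not stable if $p$ takes a positive value.

For i), deciding whether integer quadratic forms $q_i(x)$ have a common nonzero real zero is $\exists\R$-hard. This follows from the hardness of quadratic systems in the unit ball \cite{Sch}, by homogenizing and writing the ball constraint with a slack variable. By (QE) and Cauchy's root bound, there is a polynomially bounded $k$ such that, if there is no such zero, then $\max_i|q_i(x)|>2^{-2^k}$ whenever $|x|\ge1/2$.

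Use variables $z=(x,y_0,\dots,y_k,u,t)$. Let $E$ be the sum of the squares of the forms
\[
q_i(x),\quad |x|^2-t^2,\quad |y|^2+u^2-t^2,\quad ty_0-t^2/8,\quad ty_{j+1}-y_j^2\ \ (j<k),
\]
and put $p=y_k^4-256E$. If a common zero exists, normalize it to $|x|=1$, and take $t=1$, $y_j=8^{-2^j}$, $u=\sqrt{1-|y|^2}$. Then $E=0$ and $p>0$.

Conversely, suppose $p(z)\ge0$ with $z\ne0$. Every listed form has modulus at most $\theta=y_k^2/16$. The third gives $\theta\le t^2/15$. So $t=0$ would force $z=0$, and we may scale to $t=1$. The numbers $w_j=2|y_j|$ then satisfy $w_0\le1/2$ and $w_{j+1}\le\max(w_j^2,4\theta)$. Hence
\[
w_k\le\max(2^{-2^k},4\theta)<1,\qquad 4\theta=w_k^2/16 .
\]
This forces $w_k\le2^{-2^k}$, so $\theta\le2^{-2^k}$. As $|x|^2\ge14/15$, a common zero exists. Therefore $p$ is negative definite when there is none, which proves i).

For ii), delete $x$ and the forms that involve it, and put $p=-y_k^4-E$. This form is negative definite, since a nonzero solution of $E=0$ has $y_k\ne0$. The solution $z^*$ with $t=1$ and $u>0$ has $|z^*|=\sqrt2$ and $p(z^*)=-\beta$, where $\beta=8^{-2^{k+2}}$. Taylor's formula gives $f(rz^*)\ge-\beta r^4-Kr^5$ for $r>0$, with $K$ polynomial in $k$.

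Since $\tanh^{(5)}(1)\ne0$, we can add to $f$ an integer multiple, of size $O(K+1)$, of $\sum_{j=0}^5(-1)^j\binom5j\tanh(1+jt)$ so that $f(rz^*)\ge-\beta r^4+r^5$ for all $r>0$ below an absolute constant. The quartic part is unchanged, so the origin is stable. The label changes at $2\beta z^*$, whose norm is less than $2^{-2^k}$. QED.

\section{Discussion}

Two natural strengthenings run into known problems of transcendence theory. First, Corollary \ref{cor:exp} concerns sets defined without quantifiers. A computable gap for their projections would bound from below the nonzero values of an exponential polynomial at the nonsingular solutions of an exponential system. That is the weak Schanuel conjecture of \cite{MW}, which is equivalent to the decidability of the real exponential field.

Second, Theorem \ref{thm:gap} holds for every instance, but $\Lambda_c$ has been bounded here only for anchored ones. A computable radius for all rational instances would give a zero test for exp-log constants $a$. Indeed, with outputs $a^2$ and $t$, the radius at $t=0$ is $a^2$ whenever $a\ne0$. By Corollary \ref{cor:turing}, the remaining obstacle to decidability is exactly that of computing the label. Example \ref{ex:frozen} avoids it by using the forward pass that the machine computed. The conclusion then concerns the exact network with those errors frozen, not the floating point program at other inputs.

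The gap theorem uses the smooth gates only through their differential equations. It therefore also covers the Gaussian distribution function in GELU, once the Gaussian density is recorded in the forward pass. The reduction to $\forall\R$ additionally needs fast algebraic approximations, and is not claimed for that gate. The algorithms are not practical, and Theorem \ref{thm:lower} shows that their worst-case cost is inherent in the question.

\section{Conclusions}

The finite algorithms sought in \cite{Ped} exist whenever labels can be computed exactly. One radius separates stable from unstable points (Theorem \ref{thm:gap}), and one grid at finite precision distinguishes the two cases (Corollary \ref{cor:test}). For anchored instances the radius is doubly exponentially small and the problem is $\forall\R$-complete, with no unproved hypothesis (Theorems \ref{thm:upper} and \ref{thm:lower}). No fixed multiple of machine precision can serve as the radius for all networks: the required number of bits can be exponential in a power of the size of the model, and for anchored instances that many bits suffice.

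\end{document}
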